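# Exact Sample Complexity of Learning a Discrete Distribution in Total Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning a distribution on $k$ symbols to total variation error $\varepsilon$, with confidence $1-\delta$, is known to take $\Theta((k+\log(1/\delta))/\varepsilon^2)$ samples. We determine this number up to a factor $1+o(1)$ as $k\to\infty$, uniformly over all $\varepsilon$ and $\delta$ bounded away from one. The answer is given by a program for a single Poisson count, whose dual yields an optimal estimator. The empirical distribution is optimal exactly when the sample is much larger than the alphabet, and in that case the answer has a closed form.

## I. Introduction

### A. Background

Draw $n$ independent samples from an unknown distribution $p$ on $\{1,\dots,k\}$, and let $N_i$ count the occurrences of symbol $i$. An estimator, possibly randomized, returns a distribution $\hat p$ and pays $\mathrm{TV}(\hat p,p)=\frac12\sum_i|\hat p_i-p_i|$. It is *$(\varepsilon,\delta)$-accurate* if

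$$\sup_p\Pr\big(\mathrm{TV}(\hat p,p)>\varepsilon\big)\le\delta .$$

We study three quantities:

- the sample complexity $n^*(k,\varepsilon,\delta)$, the least $n$ that admits such an estimator;
- the minimax error $\varepsilon^*(k,n,\delta)$, the infimum of the achievable $\varepsilon$;
- the minimax risk $R^*(k,n)=\inf_{\hat p}\sup_p\mathbf E\,\mathrm{TV}(\hat p,p)$.

We write $\varepsilon^{\rm emp}(k,n,\delta)$ for the error achieved by the empirical distribution $(N_i/n)$.

For fixed $\varepsilon$ and $\delta$, the sample complexity is proportional to $k$. A typical symbol is then seen a bounded number of times, so normal approximation cannot give the constant.

### B. Related Work

The order of $n^*$ is classical [1]–[3]. Han, Jiao and Weissman [4] and Kamath, Orlitsky, Pichapati and Suresh [5] are closest to our problem. The latter show that $R^*\sim\sqrt{(k-1)/(2\pi n)}$ when $n$ is much larger than $k$. For $n$ proportional to $k$, the bounds in both works leave a constant-factor gap.

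Valiant and Valiant [6] compete, up to vanishing expected error, with an oracle that knows $p$ up to relabeling. They do not evaluate the minimax risk or the optimal failure exponent. For fixed $p$, the large deviations of the empirical distribution are related to Vajda's sharp form of Pinsker's inequality [7], [8].

Several of our tools have precedents. Reduction to a scalar Bayes problem with a moment constraint is the method of Donoho and Johnstone [9]. Paninski [10] gave variational bounds for discrete distributions under Kullback–Leibler loss. Our lower bound relaxes the mass constraint of a Poissonized program and lets one heavy symbol absorb the slack, as Skorski [11] does for the Good–Turing estimator. We also use the quantile loss [12], the change of channel from the sphere-packing bound [13], and second-order shrinkage in the spirit of [14].

Infinite alphabets [15] and high-probability Kullback–Leibler bounds [16] are outside our scope.

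### C. Our Contribution

- We determine $n^*$, $\varepsilon^*$ and $R^*$ up to a factor $1+o(1)$ for large alphabets. This closes the gap in [4], [5] and covers arbitrarily small $\delta$.
- We construct an asymptotically optimal estimator. The empirical distribution is strictly worse whenever $n/k$ has a positive finite limit and $\log(1/\delta)=O(k)$.
- If $\varepsilon\to0$ or $\log(1/\delta)\gg k$, we obtain $n^*\sim(\kappa k+\log(1/\delta))/L(\varepsilon)$. Here $L$ is Vajda's function and $\kappa\in[1/\pi,\log2]$ is explicit.
- For fixed confidence and small $\varepsilon$, the optimal number of samples per symbol is $\frac1{2\pi\varepsilon^2}-\frac{1+o(1)}{\sqrt{2\pi}\,\varepsilon}$. The empirical distribution misses the second term.

## II. Results

Set

$$c=\frac nk,\qquad \gamma=\frac{\log(1/\delta)}k .$$

Limits of $\varepsilon^*$, $\varepsilon^{\rm emp}$ and $R^*$ are taken along sequences with $k\to\infty$ and $\delta\le\delta_0$, for an arbitrary fixed $\delta_0<1$. We write $P_\lambda$ for the Poisson law with mean $\lambda$, and $\mathbf E_\lambda$ for expectation over $X\sim P_\lambda$.

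### A. One-Symbol Program and Its Dual

For $0<\nu<1$, the quantile loss is $\rho_\nu(v)=v_+-\nu v$. For a law $Q$ of a pair $(\Lambda,X)\in[0,\infty)\times\mathbb N_0$, define

$$B_\nu(Q)=\inf_f\mathbf E\,\rho_\nu(\Lambda-f(X)),\qquad D(Q)=\mathbf E\,\mathrm{KL}(Q_{X|\Lambda}\,\|\,P_\Lambda).$$

The pair models $(np_i,N_i)$ for a random symbol $i$, and $D(Q)$ is the price of non-Poisson counts. Let $\mathcal Q$ be the set of laws with finite second moments and finite $D$. For real $c>0$ and $\gamma\ge0$, put

$$
\begin{aligned}
F_\nu(c,\gamma)&=\sup\{B_\nu(Q):Q\in\mathcal Q,\ \mathbf E\Lambda=\mathbf EX\le c,\ D(Q)\le\gamma\},\\
\Phi(c,\gamma)&=\frac1c\sup_{0<\nu<1}F_\nu(c,\gamma).
\end{aligned}\tag{1}
$$

A *certificate at level $\nu$* consists of a table $f:\mathbb N_0\to[0,\infty)$ and numbers $s>0$, $\beta\ge0$, $\alpha,\mu\in\mathbb R$ such that

$$s\log\mathbf E_\lambda\exp\Big(\frac{\rho_\nu(\lambda-f(X))+\mu(X-\lambda)}s\Big)\le\alpha+\beta\lambda\quad\text{for all }\lambda\ge0.\tag{2}$$

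**Theorem 1.** *For all $c>0$, $\gamma\ge0$ and $0<\nu<1$, the value $F_\nu(c,\gamma)$ is the infimum of $\alpha+\beta c+s\gamma$ over certificates at level $\nu$.*

### B. Comparable Sample and Alphabet Sizes

Our estimator lets the normalization constraint select the level. Fix an integer $m\ge2$. For each $\nu$ in the grid $\{j/m^2:m\le j\le m^2-m\}$, fix a certificate and form the vector $y^\nu=(f_\nu(N_i))_{i\le k}$. Build a nonnegative vector $y$ with total $n$ as follows.

1. If every $y^\nu$ has total at most $n$, take the smallest level and increase coordinates until the total is $n$.
2. If every total is at least $n$, take the largest level and scale the vector down.
3. Otherwise $n$ lies between the totals at two adjacent levels. Take a convex combination of these two vectors with total $n$.

The output is $\hat p=y/n$.

**Theorem 2.** *For all $k,n,\delta,p$, with probability at least $1-\delta$ this estimator satisfies*

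$$\mathrm{TV}(\hat p,p)\le\frac m{(m-1)n}\max_\nu\Big(k\alpha_\nu+n\beta_\nu+s_\nu\log\frac{em^2\sqrt n}\delta\Big).\tag{3}$$

*If $c\to c_0\in(0,\infty)$ and $\gamma\to\gamma_0\in[0,\infty)$, then*

$$\varepsilon^*\to\Phi(c_0,\gamma_0),\qquad R^*\to\Phi(c_0,0),\qquad\liminf\varepsilon^{\rm emp}>\Phi(c_0,\gamma_0).$$

*Estimators of the above form come arbitrarily close to the first two limits.*

### C. Expansions at Fixed Confidence

The case $\gamma=0$ governs the expected risk and all confidence levels with $\log(1/\delta)=o(k)$.

**Theorem 3.** *We have*

$$\Phi(c,0)=1-2\sqrt c+O(c)\quad(c\to0),\qquad
\Phi(c,0)=\frac1{\sqrt{2\pi c}}\Big(1-\frac{1+o(1)}{2\sqrt c}\Big)\quad(c\to\infty).$$

For comparison, on the uniform distribution the empirical estimator has limiting risk $\mathbf E_c|X-c|/(2c)$. This equals $e^{-c}$ for $c\le1$, and $(2\pi c)^{-1/2}(1+O(1/c))$ for large $c$.

### D. Closed Form and Sample Complexity

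Let $Z$ be standard normal, and let $\mathrm{kl}$ denote binary relative entropy. Define

$$\psi(t)=\log\mathbf Ee^{t|Z|}=\frac{t^2}2+\log\big(2\Pr(Z\le t)\big),\qquad u(\gamma)=\inf_{t>0}\frac{\gamma+\psi(t)}t,$$

$$\kappa(\gamma)=\frac{u(\gamma)^2}2-\gamma,\qquad L(\varepsilon)=\inf_{0<a<1-\varepsilon}\mathrm{kl}(a+\varepsilon,a).$$

The coefficient $\kappa$ increases from $1/\pi$ to $\log2$. Vajda's function $L$ is a convex increasing bijection from $[0,1)$ onto $[0,\infty)$, with $L(\varepsilon)\sim2\varepsilon^2$ at zero [7], [8].

**Theorem 4.** *If $\max(c,\gamma)\to\infty$, then*

$$\varepsilon^*\sim\varepsilon^{\rm emp}\sim L^{-1}\Big(\frac{\kappa(\gamma)+\gamma}c\Big).\tag{4}$$

The regimes combine into one statement.

**Corollary 1.** *Fix $\varepsilon_0,\delta_0<1$. As $k\to\infty$, uniformly in $n\ge1$, $0<\varepsilon\le\varepsilon_0$ and $0<\delta\le\delta_0$,*

$$\varepsilon^*\sim\Phi(c,\gamma),\qquad R^*\sim\Phi(c,0),\qquad n^*\sim k\,c^*(\varepsilon,\gamma),$$

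*where $c^*$ is the unique root of $\Phi(c^*,\gamma)=\varepsilon$. If also $\varepsilon\to0$ or $\gamma\to\infty$, then*

$$n^*\sim\frac{\kappa(\gamma)\,k+\log(1/\delta)}{L(\varepsilon)}.\tag{5}$$

*Finally, $c^*(\varepsilon,0)=\frac1{2\pi\varepsilon^2}-\frac{1+o(1)}{\sqrt{2\pi}\,\varepsilon}$ as $\varepsilon\to0$.*

## III. Preliminaries

The loss $\rho_\nu(v)=\frac12|v|+(\frac12-\nu)v$ is nonnegative, convex and 1-Lipschitz. Summing this formula over coordinates gives the first lemma.

**Lemma 1 (Quantile Identity).** *For distributions $p,q$ and every $\nu$, we have $\mathrm{TV}(p,q)=\sum_i\rho_\nu(p_i-q_i)$.*

Next come the Gibbs variational principle and a standard consequence of data processing [17].

**Lemma 2 (Change of Measure).**

*(a) For a discrete law $P$, a set $A$ and $s>0$, the quantity $s\log\sum_{x\in A}P(x)e^{\ell(x)/s}$ is the supremum of $\mathbf E_{P'}\ell-s\,\mathrm{KL}(P'\|P)$ over laws $P'$ on $A$ with finite divergence.*

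*(b) For any event $E$, we have $\mathbb Q(E)\log(1/\mathbb P(E))\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2$.*

**Lemma 3 (Poisson Facts).**

*(a) Independent $X_i\sim P_{np_i}$ sum to $n$ with probability at least $1/(e\sqrt n)$. Given this event, they have the law of $(N_i)$.*

*(b) If $\ell$ is $K$-Lipschitz and $t>0$, then $\log\mathbf E_\lambda e^{t\ell(X)}\le t\,\mathbf E_\lambda\ell(X)+\lambda(e^{tK}-1-tK)$.*

*(c) Let $P^*_\lambda=\max_xP_\lambda(x)$, which equals $(2\pi\lambda)^{-1/2}(1+O(1/\lambda))$ for large $\lambda$. For all real $v$,*

$$\mathbf E_\lambda|X-\lambda|=2\lambda P_\lambda^*,\qquad\mathbf E_\lambda|X-\lambda+v|\le P_\lambda^*\big(2\lambda+(|v|+2)^2\big).$$

*Proof.* Part (a) and the size of $P_\lambda^*$ are standard and follow from Stirling's formula.

For (b), first let $X$ be a sum of $r$ independent Bernoulli$(\lambda/r)$ variables $\xi_j$. The Doob martingale of $\ell(X)$ has increments $a_j(\xi_j-\lambda/r)$ with predictable $|a_j|\le K$. Each has conditional log-moment generating function at most $\frac\lambda r(e^{tK}-1-tK)$. Now let $r\to\infty$.

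The equality in (c) follows by telescoping. The function $y\mapsto\mathbf E_\lambda|X-y|$ is minimized at a median, which is within $1$ of $\lambda$ [18]. At distance $w$ from the median, its slope is at most $2P_\lambda^*(w+1)$ in absolute value. Integrating gives the inequality. ∎

**Lemma 4 (Shape of the Program).** *The function $F_\nu$ is concave and nondecreasing, and*

$$(1-\nu)\,c\,e^{-c/\nu}\le F_\nu(c,\gamma)\le(1-\nu)\,c.\tag{6}$$

*Moreover, $\Phi$ is strictly decreasing in $c$. In particular, $0<\Phi<1$ and $\Phi\ge1-2\sqrt c$.*

*Proof.* The functional $B_\nu$ is an infimum of linear functionals, and $D$ is convex by joint convexity of relative entropy. Hence $F_\nu$ is concave. Monotonicity is clear.

The table $f=0$ gives the upper bound in (6). For the lower bound, let $\Lambda=c/\nu$ with probability $\nu$ and $\Lambda=0$ otherwise, and let $X\sim P_\Lambda$. The event $X=0$ contributes at least $(1-\nu)ce^{-c/\nu}$ for every value of $f(0)$. For $c<1$, taking $\nu=\sqrt c$ gives $\Phi\ge1-2\sqrt c$.

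For strict decrease, fix $\gamma$ and $c_1<c_2$. Write $\phi=\Phi(c_2,\gamma)>0$ and $g_\nu(c)=F_\nu(c,\gamma)/c$. Consider only levels with $g_\nu(c_2)\ge\phi/2$. These satisfy $1-\nu\ge\phi/2$.

Let $\theta=e^{-\tau}$ with $\tau\ge1$. Then $\mathbf E_\lambda e^{\tau(X-\lambda/\theta)_+}\le2$. By Lemma 2(a), every feasible $Q$ has $\mathbf E(X-\Lambda/\theta)_+\le(\gamma+\log2)/\tau$. The table $f(x)=\theta x$ therefore gives

$$g_\nu(c_2)\le(1-\nu)(1-\theta)+\frac{\theta(\gamma+\log2)}{c_2\tau}\le1-\nu-2\eta,$$

where $\tau$ is a sufficiently large constant and $\eta=\theta\phi/8$.

We claim that some $c'<c_1$ satisfies $g_\nu(c')\ge1-\nu-\eta$ at all these levels.

If $\gamma=0$, the tables $f(x)=x+b$ give $F_\nu(c_2,0)\le\inf_{b>0}(\frac{c_2}{4b}+\nu b)=\sqrt{\nu c_2}$. Thus $\nu\ge c_2\phi^2/4$, and (6) proves the claim.

If $\gamma>0$, put mass $c'$ at $(c',1)$, mass $c'(1-c')/A$ at $(A,0)$, and the rest at $(0,0)$. Both means equal $c'$, and $D=c'\log(e/c')\le\gamma$ for small $c'$. For $A$ large, depending on $\nu$, we have $B_\nu=(1-\nu)c'(1-c')$. This proves the claim.

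Write $c_1=wc'+(1-w)c_2$. Concavity gives $F_\nu(c_1,\gamma)\ge c_1g_\nu(c_2)+wc'\eta$. Taking the supremum over $\nu$ finishes the proof. ∎

## IV. Proofs

### A. Proof of Theorem 1

*1) Weak Duality.* Let $Q$ be feasible in (1). Apply Lemma 2(a) to (2), conditionally on $\Lambda$, and average. The term containing $\mu$ vanishes, so $B_\nu(Q)\le\alpha+\beta c+s\gamma$.

*2) Multipliers.* Suppose $\gamma>0$. Consider the supremum of $B_\nu(Q)$ under the constraints

$$\mathbf E\Lambda\le c',\qquad D(Q)\le\gamma',\qquad\mathbf E(\Lambda-X)=d.$$

It is concave in $(c',\gamma',d)$, nondecreasing in $c'$ and $\gamma'$, and at most $c'$. Near $(c,\gamma,0)$ the constraints are feasible: take $\Lambda=c/2$ and $X\sim P_{c/2-d}$. A supergradient at this point gives $\beta,s\ge0$ and real $\alpha,\mu$ with $\alpha+\beta c+s\gamma=F_\nu(c,\gamma)$ and

$$B_\nu(Q)+\mu\,\mathbf E(X-\Lambda)-sD(Q)\le\alpha+\beta\,\mathbf E\Lambda\qquad\text{for all }Q\in\mathcal Q.\tag{7}$$

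If $\gamma=0$, a supergradient in $c$ alone gives the same conclusion with $s=\mu=0$, for all $Q$ with $D(Q)=0$.

*3) One Table for All Rates.* Let $\gamma>0$. Increasing $s$ preserves (7), so we may assume $s>0$ at arbitrarily small cost.

Fix an integer $M$ and a finite set $S$ of positive rationals containing $1$. Consider the payoff

$$\mathbf E_Q\big[\rho_\nu(\Lambda-f(X))+\mu(X-\Lambda)-\beta\Lambda\big]-sD(Q),$$

where $Q$ is a law on $S\times\{0,\dots,M\}$ and $f\in[0,\max S]^{M+1}$. The payoff is continuous, convex in $f$ and concave in $Q$. By (7) and the minimax theorem, one $f$ keeps it at most $\alpha$ for all $Q$. Taking $\Lambda$ constant and using Lemma 2(a), we get

$$\sum_{x\le M}P_\lambda(x)\,e^{[\rho_\nu(\lambda-f(x))+\mu(x-\lambda)]/s}\le e^{(\alpha+\beta\lambda)/s}\qquad(\lambda\in S).$$

The inequality at $\lambda=1$ bounds each $f(x)$ independently of $S$ and $M$. Let $S$ exhaust the positive rationals, let $M\to\infty$, and extract a pointwise limit of the tables. The limit satisfies every finite-sum inequality at rational rates, and by continuity at all $\lambda\ge0$. This proves (2).

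*4) The Case $\gamma=0$.* Repeat Step 3 over laws $G$ on $S$, with payoff

$$\sum_{\lambda\in S}G(\lambda)\Big[\sum_{x\le M}P_\lambda(x)\rho_\nu(\lambda-f(x))-\beta\lambda\Big].$$

We obtain a table with $\mathbf E_\lambda\rho_\nu(\lambda-f(X))\le\alpha+\beta\lambda$ for all $\lambda$.

Now reset $f(x)=x$ for $x>M$. By the Cauchy–Schwarz and Markov inequalities, the risk grows by at most

$$\mathbf E_\lambda\big[|X-\lambda|\,\mathbb I(X>M)\big]\le\lambda/\sqrt M.$$

The new loss is $K$-Lipschitz in $x$, with $K$ independent of $\lambda$. Lemma 3(b) gives (2) with $\mu=0$ and with $\beta$ increased by $M^{-1/2}+s(e^{K/s}-1-K/s)$. Taking first $M$ and then $s$ large makes this increase arbitrarily small. ∎

### B. Proof of Theorem 2

*1) Normalization.* Put $\lambda_i=np_i$ and $T_\nu=\sum_i\rho_\nu(\lambda_i-y^\nu_i)$. We claim that

$$n\,\mathrm{TV}(\hat p,p)\le\frac m{m-1}\max_\nu T_\nu.\tag{8}$$

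In the first case of the construction, $\nu=1/m$ and the left side equals $\sum_i(\lambda_i-y_i)_+\le T_\nu/(1-\nu)$. In the second, $\nu=1-1/m$ and it equals $\sum_i(y_i-\lambda_i)_+\le T_\nu/\nu$. In the third, the adjacent levels satisfy $\rho_\nu\le(1+1/m)\rho_{\nu'}$, so Lemma 1 and convexity give (8).

*2) Upper Bound.* Apply (2) to $k$ independent Poisson counts, and condition on their total being $n$. The terms containing $\mu$ cancel. Lemma 3(a) gives

$$\mathbf E\,e^{T_\nu/s_\nu}\le e\sqrt n\;e^{(k\alpha_\nu+n\beta_\nu)/s_\nu}.$$

Markov's inequality, a union bound over the grid, and (8) prove (3).

Choose nearly optimal certificates for $(c_0,\gamma_0)$ by Theorem 1. Since $\log n=o(k)$ and $m$ is arbitrary, $\limsup\varepsilon^*\le\Phi(c_0,\gamma_0)$.

*3) Lower Bound.* We prove a statement that also allows $c\to\infty$.

**Lemma 5 (From One Symbol to Many).** *Suppose $\liminf c>0$ and $\gamma\to\gamma_0<\infty$. Let $Q\in\mathcal Q$, possibly varying along the sequence, satisfy*

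$$\mathbf E\Lambda=\mathbf EX\le(1+o(1))c,\quad\mathbf E\Lambda^2=O(c^2),\quad\mathbf E(X-\Lambda)^2=O(c),\quad B_\nu(Q)=\Omega(\sqrt c).$$

*If $D(Q)=0$ throughout, or if $\limsup D(Q)<\gamma_0$, then $\varepsilon^*\ge(1-o(1))B_\nu(Q)/c$.*

*Proof.* Fix $\theta>1$. Suppose that, along a subsequence, some estimator is $(\varepsilon,\delta)$-accurate with $\varepsilon<B_\nu(Q)/(\theta^2c)$.

Define a law $\mathbb Q$ as follows. Draw $(\Lambda_i,X_i)_{i<k}$ independently from $Q$. The last symbol takes the remaining mass:

$$\Lambda_k=\Big(\theta n-\sum_{i<k}\Lambda_i\Big)_+,\qquad X_k\sim P_{\Lambda_k},\qquad p_i=\frac{\Lambda_i}{\sum_j\Lambda_j}.$$

Arrange $X_i$ copies of each symbol $i$ in random order, and give the first $n$ to the estimator. If there are fewer than $n$, let $\hat p$ be uniform. Let $E$ be the event that $\sum_iX_i\ge n$ and $\mathrm{TV}(\hat p,p)>\varepsilon$.

Define $\mathbb P$ in the same way, except that $X_i\sim P_{\Lambda_i}$ for every $i$. Under $\mathbb P$, given the rates and a total of at least $n$, the estimator receives an i.i.d. sample from $p$. Hence $\mathbb P(E)\le\delta$. Also $\mathrm{KL}(\mathbb Q\|\mathbb P)=(k-1)D(Q)$.

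We show that $\mathbb Q(E)\to1$. By Chebyshev's inequality, with $\mathbb Q$-probability tending to one,

$$\sum_i\Lambda_i=\theta n,\qquad\sum_iX_i=\theta n+o(n).\tag{9}$$

On this event Lemma 1 gives

$$\theta n\,\mathrm{TV}(\hat p,p)\ge T:=\sum_{i<k}\rho_\nu(\Lambda_i-\theta n\hat p_i).$$

It remains to show that the event $E'=\{T<kB_\nu(Q)/\theta\}$ has vanishing probability.

The count $X_k$ carries some information about the other rates. To remove it, let $\mathbb Q'$ be defined like $\mathbb Q$, but with $X_k$ drawn at rate

$$\bar\Lambda=\Big(\theta n-\sum_{i<k}\mathbf E[\Lambda_i\mid X_i]\Big)_+.$$

Put $b(x)=\min_y\mathbf E[\rho_\nu(\Lambda-y)\mid X=x]$. Under $\mathbb Q'$, given the counts and $\hat p$, the rates $(\Lambda_i)_{i<k}$ are independent with laws $Q_{\Lambda|X=X_i}$. Thus $T$ has conditional mean at least $\sum_{i<k}b(X_i)$ and conditional variance at most $\sum_{i<k}\mathrm{Var}(\Lambda_i\mid X_i)$.

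We have $\mathbf Eb(X)=B_\nu(Q)$. Both $\mathbf Eb(X)^2$ and $\mathbf E\,\mathrm{Var}(\Lambda\mid X)$ are at most $\mathbf E(\Lambda-X)^2=O(c)$. Two applications of Chebyshev's inequality give $\mathbb Q'(E')=O(1/k)$.

To return to $\mathbb Q$, let $G$ be the event that $\bar\Lambda\ge(\theta-1)n/2$ and $|\Lambda_k-\bar\Lambda|\le K\sqrt n$. Chebyshev's inequality gives $\mathbb Q(G^c)\le O(K^{-2})+o(1)$. Since $\sum_xP_a(x)^2/P_{a'}(x)=e^{(a-a')^2/a'}$, Cauchy–Schwarz gives

$$\mathbb Q(E'\cap G)\le e^{K^2/(\theta-1)}\sqrt{\mathbb Q'(E')}\to0.$$

As $K$ is arbitrary, $\mathbb Q(E')\to0$, and hence $\mathbb Q(E)\to1$.

If $D(Q)=0$, this contradicts $\mathbb P(E)\le\delta_0$. Otherwise Lemma 2(b) gives $\gamma_0\le\limsup D(Q)$, again a contradiction. Let $\theta\downarrow1$. ∎

*4) The Two Limits.* Let $Q$ be feasible at $(c_0,\gamma_0)$ with $B_\nu(Q)>0$. Mix it with weight $\eta$ on $(0,0)$. The mixture has $D\le(1-\eta)\gamma_0$ and retains at least a fraction $1-\eta$ of $B_\nu(Q)$. Lemma 5 gives $\liminf\varepsilon^*\ge\Phi(c_0,\gamma_0)$.

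For the expected risk, Markov's inequality and $\mathrm{TV}\le1$ give

$$\delta_0\,\varepsilon^*(k,n,\delta_0)\le R^*(k,n)\le\varepsilon^*(k,n,1/k)+1/k.\tag{10}$$

Take limits and let $\delta_0\uparrow1$.

*5) The Empirical Distribution Is Worse.* In this step $c,\gamma$ denote the limits. Let $c\Phi_e$ be the supremum of $\frac12\mathbf E|\Lambda-X|$ under the constraints in (1).

Run the construction of Lemma 5 with the mixtures from Step 4. By (9), the counts given to the estimator differ from $(X_i)$ by $(\theta-1+o(1))n$ in $\ell_1$. The same holds for $(np_i)$ and $(\Lambda_i)$. The law of large numbers for $\sum_{i<k}|\Lambda_i-X_i|$ and the same change of measure give $\liminf\varepsilon^{\rm emp}\ge\Phi_e$.

We must show $\Phi<\Phi_e$. By Lemma 4 we may assume $\Phi_e<1$. Step 2 of Section IV-A applies to this objective as well. It gives multipliers with $\alpha+\beta c+s\gamma=c\Phi_e$ for which (7) holds with $\frac12\mathbf E|\Lambda-X|$ in place of $B_\nu(Q)$. We test this inequality on three kinds of laws.

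- The point $(0,0)$ gives $\alpha\ge0$, and therefore $\beta<1$.
- A small constant rate with a Poisson count gives $\lambda e^{-\lambda}\le\alpha+\beta\lambda$, so $\alpha>0$.
- If $\gamma>0$, then $s>0$. Otherwise the points $(\lambda,0)$ and $(1,x)$, with $\lambda,x\to\infty$, give $\frac12-\mu\le\beta$ and $\frac12+\mu\le0$. These force $\beta\ge1$.

Let $\mathcal E_\lambda(\ell)$ mean $s\log\mathbf E_\lambda e^{\ell(X)/s}$ if $\gamma>0$, and $\mathbf E_\lambda\ell(X)$ if $\gamma=0$. Put $\ell_\lambda(x)=\frac12|\lambda-x|+\mu(x-\lambda)$. Then $\mathcal E_\lambda(\ell_\lambda)\le\alpha+\beta\lambda$ for all $\lambda$, and $\mathcal E_\lambda(\ell_\lambda)\to0$ as $\lambda\to0$.

Choose $0<a\le\min(\alpha/3,c)$ such that $\mathcal E_\lambda(\ell_\lambda)\le\alpha/3$ for $\lambda<a$. Define

$$\ell'_\lambda(x)=\ell_\lambda(x)+a\,\mathbb I(\lambda<a)-\tfrac12a\Phi\,\mathbb I(\lambda\ge a,\ x=0).$$

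On $[a,2c]$ this strictly lowers $\mathcal E_\lambda$, and on $[0,a)$ a slack of $\alpha/3$ remains. By continuity, some $\eta>0$ satisfies

$$\mathcal E_\lambda(\ell'_\lambda)\le\alpha+\beta\lambda-\eta\,\mathbb I(\lambda\le2c)\qquad\text{for all }\lambda.$$

By (6), only levels with $1-\nu\ge\Phi/2$ matter in (1). At such a level, use the table $f(0)=a$ and $f(x)=x$ for $x\ge1$. Every feasible $Q$ has $\Pr(\Lambda\le2c)\ge\frac12$, so

$$B_\nu(Q)\le\mathbf E\,\ell'_\Lambda(X)\le s\gamma+\mathbf E\,\mathcal E_\Lambda(\ell'_\Lambda)\le c\Phi_e-\eta/2.$$

Hence $\Phi<\Phi_e$. ∎

### C. Proof of Theorem 3

Here feasible laws have $X\sim P_\Lambda$.

*1) Small $c$.* Lemma 4 gives the lower bound. Let $0<c'=\mathbf E\Lambda\le c\le1/16$. Put $w=4\sqrt{c'}$ and $f(x)=(1-w)c'+wx$. Since $\mathbf Ef(X)=c'$, at every level

$$B_\nu(Q)\le c'-\mathbf E\min(\Lambda,f(X)).$$

We check that $\mathbf E_\lambda\min(\lambda,f(X))\ge2(1-w)^2\sqrt{c'}\,\lambda$ for all $\lambda$.

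- For $\lambda\le(1-w)c'$, the left side equals $\lambda$.
- For $(1-w)c'<\lambda\le w$, it equals $e^{-\lambda}(1-w)c'+(1-e^{-\lambda})\lambda\ge(1-w)^2(c'+\lambda^2)$.
- For $\lambda>w$, the inequality $\min(\lambda,y)\ge y-y^2/(4\lambda)$ with $y=wX$ bounds it below by $w\lambda-w^2(\lambda+1)/4\ge w\lambda/2$.

Thus $B_\nu(Q)\le c'-2(c')^{3/2}+16(c')^2$. This increases with $c'$, so $\Phi(c,0)\le1-2\sqrt c+16c$.

*2) Large $c$, Lower Bound.* Let $\Lambda$ have the Gamma law with mean $c$ and shape $a=\sqrt c/2$. Given $X$, it is Gamma with shape $a+X$ and rate $1+a/c$.

A unit-rate Gamma variable of shape $r\ge1$ has mean absolute deviation $2r^re^{-r}/\Gamma(r)$ and density $O(r^{-1/2})$. Its median is within $1$ of its mean [18]. Its mean absolute deviation about the median is therefore $\sqrt{2r/\pi}+O(r^{-1/2})$.

The variable $Y=(X-c)/(c+a)$ has mean zero, $\mathbf EY^2\le1/a$ and $\mathbf E|Y|^3=O(a^{-3/2})$. Using $\sqrt{1+y}\ge1+y/2-y^2/8-|y|^3$ for $y\ge-1$, we get

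$$\sqrt{2\pi}\,B_{1/2}(Q)\ge\frac{\sqrt c}{\sqrt{1+a/c}}\Big(1-\frac1{8a}-O(a^{-3/2})\Big)-o(1)=\sqrt c-\frac12-o(1).\tag{11}$$

*3) Large $c$, Upper Bound.* Fix $0<\theta<1$. Let $\chi$ be smooth with values in $[0,1]$, supported in $[1/2,2]$ and equal to $1$ near $1$. Define

$$h(z)=\theta z^{1/4}(1-\sqrt z)\chi(z),\qquad\zeta=\sqrt{2\pi}\,(\tfrac12-\nu),$$

$$b(x)=\sqrt c\,h(x/c)+\zeta\sqrt x,\qquad f(x)=x+b(x).$$

Write $z=\lambda/c$ and $r(\lambda)=\sqrt{2\pi}\,\mathbf E_\lambda\rho_\nu(\lambda-f(X))$. We claim that, uniformly in $\lambda$ and $\nu$,

$$r(\lambda)\le\frac{\sqrt c}2(1+z)-\frac\theta2+O(c^{-1/2}).\tag{12}$$

Since $|b(x)|\le3\sqrt x$, we have $r(\lambda)\le4\sqrt{2\pi cz}$. For $z\notin[1/2000,2000]$ this is at most $\frac{\sqrt c}4(1+z)$, which implies (12) for large $c$.

For $z$ in that interval, write $b=b(\lambda)$ and $b'=b'(\lambda)=O(c^{-1/2})$. Then

$$f(X)-\lambda=(1+b')(X-\lambda)+b+O(c^{-3/2})(X-\lambda)^2.$$

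Put $d=|1-\sqrt z|+|\zeta|$, which is bounded. Note that $|b|=O(d\sqrt c)$. Lemma 3(c) gives

$$r(\lambda)\le(1+b')\sqrt\lambda+\frac{b^2}{2\sqrt\lambda}-\zeta b+O(d+c^{-1/2}).$$

Since $h'(1)=-\theta/2$, we have $b'\sqrt\lambda=-\theta/2+O(d)$. Completing the square gives

$$\frac{b^2}{2\sqrt\lambda}-\zeta b=\frac{c\,h(z)^2-\zeta^2\lambda}{2\sqrt\lambda}\le\frac{\sqrt c}2\big(\theta^2(1-\sqrt z)^2-\zeta^2\sqrt z\big).$$

Finally, $\sqrt\lambda=\frac{\sqrt c}2\big(1+z-(1-\sqrt z)^2\big)$. Combining these, for some $\eta>0$ depending only on $\theta$,

$$r(\lambda)\le\frac{\sqrt c}2(1+z)-\frac\theta2-\eta\sqrt c\,d^2+O(d+c^{-1/2}).$$

Maximizing over $d$ proves (12). Average (12) using $\mathbf E\Lambda\le c$, and let $\theta\uparrow1$. The result matches (11). ∎

### D. Proof of Theorem 4

*1) Gaussian Tilts.* Let $W_t$ have density proportional to $e^{t|w|-w^2/2}$. Then $\mathbf E|W_t|=\psi'(t)$, and $\mathrm{KL}(W_t\|Z)=t\psi'(t)-\psi(t)$ increases continuously from $0$ to $\infty$. When this divergence equals $\gamma$,

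$$u(\gamma)=\psi'(t),\qquad\kappa(\gamma)=\tfrac12(\psi'(t)-t)^2+\log\big(2\Pr(Z\le t)\big).$$

For $t>0$ we also have $\kappa'(\gamma)=\psi'(t)/t-1>0$. So $\kappa$ is continuous and increases from $1/\pi$ to $\log2$.

By concavity, multiplying the argument of $L^{-1}$ by $1+o(1)$ multiplies its value by $1+o(1)$. Passing to subsequences, it suffices to treat two cases:

- $\gamma\to\infty$, where the right side of (4) is asymptotic to $L^{-1}(\gamma/c)$;
- $\gamma\to\gamma_0<\infty$ and $c\to\infty$, where it is asymptotic to $u(\gamma_0)/(2\sqrt c)$.

*2) Unbounded $\gamma$.* Chernoff's bound and a union bound over the $2^k$ subsets, as in [2], give

$$\varepsilon^{\rm emp}\le L^{-1}\big((\gamma+\log2)/c\big).\tag{13}$$

For the lower bound, assume $r=\gamma/c\to r_0\in[0,\infty]$ and fix a small $\eta>0$. We can choose $0<a<b<1$ such that $bk$ is an integer, $b$ converges in $(0,1)$, and

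$$\limsup\frac{\mathrm{kl}(b,a)}r<1,\qquad b-a\ge(1-2\eta)L^{-1}(r)\ \text{ eventually}.$$

If $r_0>0$, this follows from the definition of $L$ by rounding a fixed pair. If $r_0=0$, take $b=\lfloor k/2\rfloor/k$ and $b-a=(1-\eta)\sqrt{r/2}$.

Let $A$ be a uniformly random set of $bk$ symbols. Let $p$ spread mass $a$ uniformly on $A$ and mass $1-a$ uniformly on its complement. Its two values differ by $\Delta=(b-a)/(kb(1-b))$. Under $\mathbb P$, draw the sample from $p$. Under $\mathbb Q$, draw it from the uniform distribution, independently of $A$. Then $\mathrm{KL}(\mathbb Q\|\mathbb P)=n\,\mathrm{kl}(b,a)$.

Use Lemma 1 with $\nu=1-b$. Clip each $\hat p_i$ to the interval between the two values of $p$, which only lowers the quantile loss. Under $\mathbb Q$, given $\hat p$, each clipped loss lies in $[0,\Delta]$ and has mean $b(1-b)\Delta$.

Their sum thus has mean $b-a$. It is a linear statistic of a sample without replacement, so its variance is at most $k\Delta^2=O((b-a)^2/k)$. Hence $\mathrm{TV}>(1-\eta)(b-a)$ with $\mathbb Q$-probability tending to one. Since $nr=\log(1/\delta)\to\infty$, Lemma 2(b) shows that this event eventually has $\mathbb P$-probability above $\delta$. Let $\eta\downarrow0$.

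*3) Bounded $\gamma$, Upper Bound.* Fix $t>0$. As $c\to\infty$, uniformly in $z=\lambda/c\ge0$,

$$\log\mathbf E_\lambda e^{t|X-\lambda|/\sqrt c}\le\psi(t\sqrt z)+o(1)(1+z).$$

For $z\le K$, this follows from convergence of the moment generating function of $(X-\lambda)/\sqrt c$. For $z>K$, the left side is at most $\log2+(1+o(1))t^2z/2$, which is at most $\psi(t\sqrt z)+(K^{-1}+o(1))z$. The constant $K$ is arbitrary.

The function $z\mapsto\psi(t\sqrt z)$ is concave, because $\log\Pr(Z\le\cdot)$ is concave and increasing. For independent $X_i\sim P_{np_i}$, Jensen's inequality gives

$$\log\mathbf E\exp\Big(\frac t{\sqrt c}\sum_i|X_i-np_i|\Big)\le k(\psi(t)+o(1)).\tag{14}$$

Realize $(X_i)$ as the counts of the first $M$ draws of an infinite sample, with $M\sim P_n$ independent of the draws. Then $\sum_i|X_i-N_i|=|M-n|$. The event $|M-n|\le2\sqrt n$ is independent of $(N_i)$ and has probability at least $3/4$. Therefore

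$$\Pr\Big(\sum_i|N_i-np_i|>y+2\sqrt n\Big)\le2\Pr\Big(\sum_i|X_i-np_i|>y\Big).$$

Markov's inequality and (14) give $2\sqrt c\,\varepsilon^{\rm emp}\le(\gamma_0+\psi(t))/t+o(1)$. Optimize over $t$.

The same coupling, with Jensen's inequality in (14) and $t\downarrow0$, gives

$$R^*\le(1+o(1))(2\pi c)^{-1/2}.\tag{15}$$

*4) Bounded $\gamma$, Lower Bound.* If $\gamma_0=0$, apply Lemma 5 to the Gamma law from (11).

If $\gamma_0>0$, truncate a suitable $W_t$. This gives a bounded symmetric $W$ with a density, with $\mathrm{KL}(W\|Z)<\gamma_0$ and with $\mathbf E|W|$ arbitrarily close to $u(\gamma_0)$. Let $X$ be independent of $W$ and uniform on the integers in $[c-2c^{3/4},c-c^{3/4}]$. Set $\Lambda=X+\sqrt c\,W$. Then $B_{1/2}(Q)=\frac12\sqrt c\,\mathbf E|W|$, and the moment conditions of Lemma 5 hold.

Let $\mathsf H$ and $\mathsf h$ denote discrete and differential entropy. The support of $\Lambda$ has length $c^{3/4}+O(\sqrt c)$, so $\mathsf h(\Lambda)\le\mathsf H(X)+o(1)$. Thus

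$$\mathsf H(X\mid\Lambda)=\mathsf H(X)+\mathsf h(\sqrt c\,W)-\mathsf h(\Lambda)\ge\mathsf h(W)+\tfrac12\log c-o(1).$$

By Stirling's formula, $-\log P_\Lambda(X)=\frac12\log(2\pi c)+\frac12W^2+o(1)$ uniformly. Hence

$$D(Q)=-\mathsf H(X\mid\Lambda)-\mathbf E\log P_\Lambda(X)\le\mathrm{KL}(W\|Z)+o(1).$$

Lemma 5 now gives the matching lower bound. ∎

### E. Proof of Corollary 1

*1) Transfer to $\Phi$.* Take any sequence $(c_j,\gamma_j)$ in $(0,\infty)\times[0,\infty)$. By Theorem 2, we can choose triples $(k,n,\delta)$ with $k\ge j$ such that

$$c/c_j\to1,\qquad\gamma-\gamma_j\to0,\qquad\varepsilon^*/\Phi(c_j,\gamma_j)\to1.$$

Applying Theorem 2 to these triples shows that $\Phi$ is continuous. Applying Theorem 4 shows that $\Phi$ also obeys (4) when $\max(c,\gamma)\to\infty$. By Lemma 4, $\Phi(\cdot,\gamma)$ therefore decreases continuously and strictly from $1$ to $0$. So $c^*$ is well defined.

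*2) Uniformity.* Every sequence has a subsequence covered by Theorem 2, covered by Theorem 4, or satisfying $c\to0$. In the first two cases, Step 1 gives $\varepsilon^*\sim\Phi(c,\gamma)$. In the third, for any fixed $c_0>0$ we eventually have

$$\varepsilon^*(k,n,\delta)\ge\varepsilon^*(k,\lceil c_0k\rceil,\delta_0)\to\Phi(c_0,0)\ge1-2\sqrt{c_0}.$$

Thus $\varepsilon^*$ and $\Phi$ both tend to $1$.

The claim for $R^*$ follows from (10) when $c$ is bounded. When $c\to\infty$, it follows from the lower bound in (10), the upper bound (15), and Theorems 3 and 4.

*3) Inversion.* Since $\varepsilon\le\varepsilon_0$, Lemma 4 bounds $c^*$ away from zero. Fix $\eta\in(0,1)$ and put $n_\pm=\lceil(1\pm\eta)kc^*\rceil$. It suffices to show that eventually

$$\varepsilon^*(k,n_+,\delta)<\varepsilon<\varepsilon^*(k,n_-,\delta).$$

Along subsequences where $(c^*,\gamma)$ has a finite limit, this follows from Theorem 2 and strict monotonicity.

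If $\max(c^*,\gamma)\to\infty$, Step 1 gives $\varepsilon\sim L^{-1}(r)$ with $r=(\kappa(\gamma)+\gamma)/c^*$. In particular, $r$ is bounded. On bounded sets, dividing $r$ by $1\pm\eta$ changes $L^{-1}(r)$ by a factor bounded away from $1$. Theorem 4 then gives both inequalities.

In this case we also have $L(\varepsilon)\sim r$, which is (5). By (6), the case includes every sequence with $\varepsilon\to0$ or $\gamma\to\infty$.

Finally, inverting Theorem 3 gives $\sqrt{c^*(\varepsilon,0)}=\frac1{\sqrt{2\pi}\,\varepsilon}-\frac12+o(1)$. Squaring proves the last claim. ∎

## V. Conclusion

For large alphabets, the program (1) gives the sample complexity of learning in total variation up to a factor $1+o(1)$, and its dual gives estimators that attain it. We have not bounded the speed of convergence in $k$, and we do not know a closed form for $\Phi$ at finite $(c,\gamma)$.
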